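\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newcommand{\Em}{\mathbb E}
\newcommand{\Pm}{\mathbb P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\di}{\mathrm d}
\newcommand{\bX}{\mathbf X}
\newcommand{\scX}{\mathscr X}
\newcommand{\scZ}{\mathscr Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\hZ}{\widehat Z}
\newcommand{\hR}{\widehat R}
\newcommand{\hPhi}{\widehat\Phi}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Complexity Bound\\ for Stratified Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
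\maketitle

\begin{abstract}
Stratified Splitting estimates a high-dimensional integral by a sum of products of sample averages. The main efficiency theorem of Vaisman, Salomone, and Kroese states how large and how accurate the samples should be for the independent version of the method to reach a given relative error. We give a short, self-contained proof of this theorem. The relative error is controlled by a single weighted sum of sampling errors, to which we apply convexity and Markov's inequality. No union bound is taken and no concentration inequality is quoted. As a result, the number of levels disappears from the logarithms in both sample sizes. Separately, we show that the accompanying unbiasedness theorem fails as stated, and that a small change to the splitting step repairs it.
\end{abstract}

\section{Introduction}

Let $\bX$ be a random variable with density $f$ on a set $\scX\subseteq\mathbb R^d$, with respect to the Lebesgue or counting measure $\lambda$. We are concerned with Monte Carlo estimates of
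\[
 z=\Em_f[\varphi(\bX)]=\int_{\scX}\varphi(\mathbf x)f(\mathbf x)\,\lambda(\di\mathbf x).
\]
Direct sampling performs poorly when much of $z$ comes from a region of small probability, as happens in rare-event simulation and in Bayesian model comparison. Splitting methods \cite{KH,BK} reach such a region through a nested sequence of sets. The Stratified Splitting algorithm (SSA) of Vaisman, Salomone, and Kroese \cite{VSK} uses the differences of these sets as strata, and estimates both the probability of each stratum and the mean of $\varphi$ on it.

The main efficiency result for the method is \cite[Theorem 2]{VSK}. Its proof, the only one that we know of, passes through five lemmas and a binary variant of the first of them. The inequalities of Hoeffding and Chernoff control the individual averages. Three nested union bounds, each with its own allocation of the failure probability, then lead to the stratum probabilities, to the stratum contributions, and to their sum.

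In this paper, we replace that argument by one lemma and one deterministic inequality. The point is that the averages need not all be accurate at once. Only a weighted sum of their errors matters, and an exponential moment of this sum is bounded by convexity, whatever the dependence between its terms. The two hypotheses of the theorem turn out to be two instances of the same hypothesis. We also obtain a stronger statement: the factors $\ln(4n^2/\delta)$ and $\ln(4n/\delta)$ in the sample sizes, where $n$ is the number of levels and $\delta$ the failure probability, both become $\ln(2/\delta)$.

The tools are classical. The use of convexity for a weighted sum of dependent averages is due to Hoeffding \cite[Section 5]{Hoeffding}, and the advantage of combining exponential moments over taking a union bound is discussed in \cite[Remark 10]{GPM}. Our lemma is the usual moment generating function computation, in the form found in \cite[Section 2.5]{Vershynin}, with a bias term retained. The closest argument that we know of is that of Le Fay, Chopin, and Vihola \cite[Section 4.5]{LCV}. They bound the error of a sequential Monte Carlo product estimator by the sum of the relative errors of its factors, and control the second moment of this sum. Our contribution is to show that such a reduction, with the strata weighted by their shares of $z$, gives the whole of the theorem in \cite{VSK}.

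Section \ref{sec.ssa} recalls the algorithm and settles the question of its bias. Section \ref{sec.complexity} states the complexity theorem and the lemma behind it, and Section \ref{sec.discussion} contains closing comments. All proofs are in Appendix \ref{app}.

\section{Stratified splitting algorithm}\label{sec.ssa}

\subsection{Multilevel splitting framework}

We keep the notation of \cite{VSK}. Fix measurable sets $\scX=\scX_0\supseteq\cdots\supseteq\scX_n=\emptyset$ such that every stratum $\scZ_t=\scX_{t-1}\setminus\scX_t$ has positive probability. Let $\mu_t$ and $\nu_t$ be the laws of $\bX$ conditioned on $\scX_{t-1}$ and on $\scZ_t$, respectively, and put
\[
 r_t=\mu_t(\scX_t),\qquad \underline r_t=\min\{r_t,1-r_t\},\qquad \varphi_t=\int\varphi\,\di\nu_t .
\]
Thus $0<r_t<1$ for $t<n$, while $r_n=0$. Conditioning on the stratum gives
\begin{equation}\label{eq.z}
 z=\sum_{t=1}^n z_t,\qquad z_t=\varphi_t\,(1-r_t)\prod_{j=1}^{t-1}r_j .
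\end{equation}

\subsection{The SSA set-up}

At level $t$ the algorithm holds a sample (a multi-set) $\cX_t$ of points of $\scX_{t-1}$. Those in $\scZ_t$ form the sample $\cZ_t$. The others, called survivors, form $\cY_t$. Let $\hR_t=|\cY_t|/|\cX_t|$, and let $\hPhi_t$ be the average of $\varphi$ over $\cZ_t$. If $\cZ_t$ is empty, take $\hPhi_t$ to be any fixed value of $\varphi$ on $\scZ_t$. The output is the empirical counterpart of \eqref{eq.z},
\begin{equation}\label{eq.zhat}
 \hZ=\sum_{t=1}^n\hZ_t,\qquad \hZ_t=\hPhi_t\,(1-\hR_t)\prod_{j=1}^{t-1}\hR_j .
\end{equation}

In \cite[Algorithm 2]{VSK}, the sample $\cX_1$ consists of $N$ independent draws from $f$. To form $\cX_{t+1}$, each survivor receives $\lfloor N/|\cY_t|\rfloor$ offspring, and a uniformly chosen set of $N \bmod |\cY_t|$ survivors receive one more. The offspring of a survivor $\mathbf Y$ are the states at times $1,2,\ldots$ of a Markov chain started at $\mathbf Y$, whose kernel $K_{t+1}$ preserves $\mu_{t+1}$. If there are no survivors, the remaining terms $\hZ_t$ are zero.

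\begin{remark}[Independent SSA]\label{rem.issa}
The complexity theorem concerns the \emph{Independent SSA} (ISSA) of \cite[Remark 1]{VSK}, in which the points within each sample are independent. We use only the following property.
\begin{quote}
Given its size, $\cX_t$ consists of independent draws from a law $\widehat\mu_t$ on $\scX_{t-1}$. Given its size, $\cZ_t$ consists of independent draws from a law $\widehat\nu_t$ on $\scZ_t$.
\end{quote}
This holds when $\cX_t$ is an independent sample of fixed size and $\cZ_t=\cX_t\cap\scZ_t$, with $\widehat\nu_t=\widehat\mu_t(\cdot\mid\scZ_t)$. It also holds when $\cZ_t$ is drawn separately with a prescribed size. Different samples may depend on each other in any way.
\end{remark}

Theorem 1 of \cite{VSK} asserts that the SSA, with its dependent samples, is unbiased. This needs a correction, which we record here. It plays no part in the complexity analysis.

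\begin{proposition}[Bias of the SSA]\label{prop.bias}\leavevmode
\begin{enumerate}
\item With the splitting step described above, there is an example on four points in which $z=1/4$ and $\Em[\hZ]=7/32$.
\item If every offspring of a survivor $\mathbf Y$ is instead drawn from $K_{t+1}(\cdot\mid\mathbf Y)$, then $\Em[\hZ]=z$ whenever $\Em_f|\varphi(\bX)|<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof} This is proved at the end of Appendix \ref{app}. \end{proof}

\section{Complexity}\label{sec.complexity}

Throughout, $0<\varepsilon<1$ and $0<\delta<1$. Accuracy is measured in the usual way for approximate counting.

\begin{definition}[{\cite[Chapter 10]{MU}}]
An estimator $\hZ$ is an \emph{$(\varepsilon,\delta)$-approximation} to $z>0$ if $\Pm(|\hZ-z|>\varepsilon z)\le\delta$.
\end{definition}

For probability measures $\widehat\pi$ and $\pi$, write $\TV{\widehat\pi-\pi}=\sup_C|\widehat\pi(C)-\pi(C)|$.

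\begin{theorem}[Complexity of the ISSA]\label{thm.main}
Let $0<a_t\le\varphi\le b_t<\infty$ on $\scZ_t$, and put $L=\ln(2/\delta)$. The output of the ISSA is an $(\varepsilon,\delta)$-approximation to $z$ under the following conditions.
\begin{enumerate}
\item For $1\le t<n$,
\[
 \TV{\widehat\mu_t-\mu_t}\le\frac{\varepsilon\,\underline r_t}{32n}
 \quad\text{and}\quad
 |\cX_t|\ge\frac{512\,n^2L}{\varepsilon^2\underline r_t^2}.
\]
\item For $1\le t\le n$ with $a_t<b_t$,
\[
 \TV{\widehat\nu_t-\nu_t}\le\frac{\varepsilon\,a_t}{16(b_t-a_t)}
 \quad\text{and}\quad
 |\cZ_t|\ge\frac{128\,(b_t-a_t)^2L}{\varepsilon^2a_t^2}.
\]
\end{enumerate}
More generally, assume only the total variation bounds, and let $\cE$ be the event that all the size bounds hold. Then $\Pm\big(\cE\cap\{|\hZ-z|>\varepsilon z\}\big)\le\delta$.
\end{theorem}
\begin{proof} The proof is in Appendix \ref{app}. \end{proof}

Theorem \ref{thm.main} contains \cite[Theorem 2]{VSK}. The total variation bounds are the same there, while the size bounds have the larger factors $3072\ln(4n^2/\delta)$ and $128\ln(4n/\delta)$ in place of $512L$ and $128L$. Condition 1 is also imposed there at $t=n$, where it is not needed because $\hR_n=r_n=0$.

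Both conditions are special cases of the hypothesis of the next lemma, which treats bias and fluctuation together.

\begin{lemma}\label{lem.mgf}
Let $h$ take values in a closed interval of length $c$, with $\int h\,\di\pi=0$. Let $\bar h$ be the average of $h$ over $m\ge1$ independent draws from $\widehat\pi$. If $\eta,L>0$ satisfy
\[
 c\,\TV{\widehat\pi-\pi}\le\eta\quad\text{and}\quad m\ge\frac{c^2L}{2\eta^2},
\]
then $\Em\big[\e^{L|\bar h|/\eta}\big]\le2\e^{3L}$.
\end{lemma}
\begin{proof} The proof is in Appendix \ref{app}. \end{proof}

\begin{remark}[Data-dependent sample sizes]\label{rem.stop}
One may wish to keep sampling at level $t$ until both size bounds are met. Such a rule need not satisfy the property in Remark \ref{rem.issa}. Theorem \ref{thm.main} remains true, however, whenever each sample is an initial segment of an i.i.d.\ sequence, no matter how its length is chosen. The small change to the proof is given in the appendix.
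\end{remark}

\section{Discussion}\label{sec.discussion}

The proof explains the form of the two conditions. Errors in the level probabilities accumulate along the products in \eqref{eq.zhat}, so each must be of order $\varepsilon/n$. Errors in the stratum means are averaged with the weights $z_t/z$, so each may be of order $\varepsilon$. The weights are unknown, but they appear only in the analysis.

As in \cite{VSK}, the theorem assumes independence within each sample, and it does not cover the SSA with dependent samples. In the proof of Theorem \ref{thm.main} this assumption enters only through Lemma \ref{lem.mgf}. It would be of interest to establish the bound of that lemma for the dependent samples under a mixing condition, since the rest of the proof would then apply unchanged.

\appendix
\section{Technical arguments}\label{app}

\begin{proof}[Proof of Lemma \ref{lem.mgf}]
Let $h$ take values in $[v,v+c]$, and let $X\sim\widehat\pi$. Since $\int h\,\di\pi=0$, we have $|h|\le c$ and
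\[
 \big|\Em[h(X)]\big|=\left|\int_v^{v+c}\big(\widehat\pi(h>u)-\pi(h>u)\big)\,\di u\right|\le\eta .
\]
For all real $x$ we have $\e^x\le x+\e^{x^2}$: this is clear for $x\ge1$, and follows from $\e^x\le1+x+x^2$ for $x\le1$. Hence, for $s=\pm L/(m\eta)$,
\[
 \Em\big[\e^{sh(X)}\big]\le|s|\eta+\e^{s^2c^2}\le\e^{|s|\eta+s^2c^2}\le\e^{3L/m}.
\]
By independence, $\Em[\e^{\pm L\bar h/\eta}]\le\e^{3L}$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Put $A_t=|\hR_t-r_t|/\underline r_t$ for $t<n$, $A_n=0$, and $B_t=|\hPhi_t/\varphi_t-1|$ for $t\le n$. Let
\[
 A=\sum_{t=1}^nA_t,\qquad B=\sum_{t=1}^n\frac{z_t}{z}\,B_t .
\]
By \eqref{eq.z} and \eqref{eq.zhat}, $\hZ_t/z_t$ is a product of $t+1$ factors, which differ from $1$ by at most $B_t,A_1,\ldots,A_t$. Expanding the product gives $|\hZ_t/z_t-1|\le(1+B_t)\prod_{j\le t}(1+A_j)-1\le(1+B_t)\e^A-1$. Averaging with the weights $z_t/z$, we obtain
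\begin{equation}\label{eq.det}
 |\hZ/z-1|\le(1+B)\e^A-1\le\e^{A+B}-1 .
\end{equation}

Put $\alpha=\varepsilon/(32n)$ and $\beta=\varepsilon/16$. Conditions 1 and 2 are exactly the hypotheses of Lemma \ref{lem.mgf} for
\[
 (\pi,h,c,\eta)=\Big(\mu_t,\ \frac{\Ind_{\scX_t}-r_t}{\underline r_t},\ \frac1{\underline r_t},\ \alpha\Big)
 \quad\text{and}\quad
 \Big(\nu_t,\ \frac{\varphi}{\varphi_t}-1,\ \frac{b_t-a_t}{a_t},\ \beta\Big),
\]
where the second choice of $c$ is valid on $\scZ_t$ because $\varphi_t\ge a_t$. In these two cases $|\bar h|=A_t$ and $|\bar h|=B_t$. Apply the lemma to each sample conditionally on its own size, whenever that size is large enough. Since every sample is large enough on $\cE$,
\begin{equation}\label{eq.each}
 \Em\big[\Ind_\cE\,\e^{LA_t/\alpha}\big]\le2\e^{3L},\qquad
 \Em\big[\Ind_\cE\,\e^{LB_t/\beta}\big]\le2\e^{3L}\qquad(1\le t\le n).
\end{equation}
The cases left out of the conditions are trivial, as $A_n=0$, and $B_t=0$ if $a_t=b_t$.

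Let $\sigma=n\alpha+\beta=3\varepsilon/32$. Then
\[
 \frac{A+B}{\sigma}=\sum_{t=1}^n\frac{\alpha}{\sigma}\cdot\frac{A_t}{\alpha}
 +\sum_{t=1}^n\frac{\beta z_t}{\sigma z}\cdot\frac{B_t}{\beta}
\]
is a convex combination of the variables $A_t/\alpha$ and $B_t/\beta$. By \eqref{eq.each} and the convexity of the exponential, $\Em[\Ind_\cE\,\e^{L(A+B)/\sigma}]\le2\e^{3L}$. Markov's inequality now gives
\[
 \Pm\big(\cE\cap\{A+B>4\sigma\}\big)\le2\e^{3L-4L}=\delta .
\]
Finally, if $A+B\le4\sigma$, then \eqref{eq.det} gives $|\hZ/z-1|\le\e^{3\varepsilon/8}-1\le\varepsilon$, because $\e^x-1\le(\e-1)x$ on $[0,1]$.
\end{proof}

This completes the complexity analysis. The two remaining arguments concern the supplementary statements.

\begin{proof}[Proof of the claim in Remark \ref{rem.stop}]
In the setting of Lemma \ref{lem.mgf}, let $\bar h_k$ be the average of $h$ over the first $k$ terms of an i.i.d.\ sequence with law $\widehat\pi$. These averages form a reverse martingale, so $M_k=\e^{L|\bar h_k|/(2\eta)}$ is a nonnegative reverse submartingale. Doob's inequality \cite[Chapter VII]{Doob} states that such a sequence satisfies $\Em[\sup_{k\ge m}M_k^2]\le4\,\Em[M_m^2]$. Taking $m$ to be the smallest admissible size, we obtain \eqref{eq.each} with $8$ in place of $2$. Hence $\Pm(\cE\cap\{A+B>6\sigma\})\le8\e^{-3L}=\delta^3\le\delta$. This suffices, since $\e^{6\sigma}-1\le9(\e-1)\varepsilon/16<\varepsilon$.
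\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.bias}]
\emph{Part 1.} Let $f$ be uniform on $\{1,2,3,4\}$, and take
\[
 n=3,\quad N=2,\quad \scX_1=\{2,3,4\},\quad \scX_2=\{3,4\},\quad \varphi=\Ind_{\{4\}} .
\]
Then $z=1/4$ and $\hZ=\hR_1\hR_2\hPhi_3$. Let $K_2$ exchange $2$ and $3$ and fix $4$, and let $K_3$ exchange $3$ and $4$. These kernels preserve $\mu_2$ and $\mu_3$. We condition on $|\cY_1|$.
\begin{itemize}
\item With probability $9/16$ there are two survivors. Then $\hR_1=1$, and $\cX_2$ consists of two independent uniform points of $\scX_1$, so $\hR_2$ has mean $2/3$. Given any positive value of $\hR_2$, each point of $\cX_3$ is uniform on $\{3,4\}$. The conditional mean of $\hZ$ is therefore $1/3$.
\item With probability $6/16$ there is one survivor, uniform on $\scX_1$, and $\hR_1=1/2$. If it is $2$ or $3$, then $\cX_2=\{2,3\}$ and $\cX_3=\{4,3\}$, so $\hZ=1/8$. If it is $4$, then $\cX_2=\{4,4\}$ and $\cX_3=\{3,3\}$, so $\hZ=0$. The conditional mean is $1/12$.
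\item Otherwise there is no survivor, and $\hZ=0$.
\end{itemize}
Thus $\Em[\hZ]=\frac9{16}\cdot\frac13+\frac6{16}\cdot\frac1{12}=\frac7{32}$. This expectation is continuous in the entries of the kernels, so the bias persists for the irreducible aperiodic kernels $(1-\theta)K_t+\theta\mu_t$ with small $\theta>0$.

\smallskip
\emph{Part 2.} This is the standard induction for unnormalized particle measures \cite[Chapter 7]{DelMoral}; see \cite{SSDK} for the unbiasedness of a closely related estimator. For measurable $h\ge0$ put
\[
 G_t(h)=\frac{\hR_1\cdots\hR_{t-1}}{N}\sum_{\mathbf x\in\cX_t}h(\mathbf x),
\]
with $G_t(h)=0$ if the population has died out. We claim that $\Em[G_t(h)]=\Em_f[(\Ind_{\scX_{t-1}}h)(\bX)]$. This is clear for $t=1$. Given $\cX_1,\ldots,\cX_t$, each survivor has $1/\hR_t$ offspring on average. Writing $K_{t+1}h(\mathbf y)=\int h(\mathbf x)K_{t+1}(\di\mathbf x\mid\mathbf y)$, we get
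\[
 \Em[G_{t+1}(h)]=\Em\big[G_t(\Ind_{\scX_t}K_{t+1}h)\big]
 =\Em_f\big[(\Ind_{\scX_t}K_{t+1}h)(\bX)\big]=\Em_f\big[(\Ind_{\scX_t}h)(\bX)\big],
\]
by the induction hypothesis and the invariance of $\mu_{t+1}$. The claim follows, and it extends to integrable $h$ by linearity. Since $\hZ_t=G_t(\Ind_{\scZ_t}\varphi)$, we have $\Em[\hZ_t]=z_t$, and summing over $t$ finishes the proof.
\end{proof}

\end{document}
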